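# Half-Exponential Learning and the Benford Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a reasoner that passes the generalized Benford test must be wrong on an irreducible pattern described in $k$ bits. If every mistake is counted, the answer is about $2^k$, even with unlimited computation. If we count rounds of feedback, and allow longer tests slightly more time, the answer is half-exponential. Up to polynomial factors, an efficiently computable nondecreasing bound $f$ is attainable exactly when $f(\sqrt{f(k)})\ge 2^k$.

## 1 Introduction

Number the sentences of ZFC as $\phi_1,\phi_2,\ldots$, and suppose that a reasoner gives $\phi_N$ the probability $M(N)$. Garrabrant et al. [1] call an easily recognized set of sentences an *irreducible pattern* with probability $p$ if no fast test can tell its truth values from tosses of a coin of bias $p$. The reasoner passes the *generalized Benford test* if $M(N)\to p$ along every such pattern. They construct an algorithm that passes.

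One sentence can belong to two irreducible patterns with different probabilities, and then every answer is wrong for one of them. Two such patterns have finite intersection, so the conflict disappears in the limit. We ask what it costs along the way. *How often must a reasoner be wrong on a pattern described in $k$ bits?*

The usual answers in learning theory are about $k$, obtained by voting among hypotheses, and about $2^k$, obtained by eliminating them one at a time. We show that the optimal number of individual mistakes is of the second kind. However, these mistakes can all be made before the reasoner learns the outcome of any of them. Our main result counts the *rounds of feedback* in which mistakes occur, and here neither answer is right. Every nondecreasing bound $f(k)$ on the number of such rounds satisfies

$$f\big(\lfloor\sqrt{f(k)}\rfloor\big)\ \ge\ 2^k/k^{O(1)}\qquad\text{for all large }k,\tag{$\star$}$$

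even if the reasoner is uncomputable (Theorem 4.2). Conversely, for each efficiently computable nondecreasing $f$ satisfying $(\star)$, we give an algorithm that errs in at most $k^{O(1)}f(k)$ rounds (Theorem 6.4). Thus no quasi-polynomial bound is possible, while $2^{k^{o(1)}}$ is.

These two theorems are unconditional, but they use one change to the setting of [1]. There every test has the same time limit $T(N)$. We let each bit of a program buy a further factor of about $N\log T(N)$, so that a long test can run the shorter ones. For polynomial $T$, this gives exactly the polynomial-time tests. The result on individual mistakes also holds for the original definition.

No mistake bound is given in [1]. Garrabrant, Soares and Taylor [2] bound the convergence time in a related stochastic model, and describe their bounds as very weak. Logical inductors learn pseudorandom frequencies [3, §4.4], but the guarantee is asymptotic, and it assumes randomness against tests that can read the inductor's prices. The nearest quantitative results we know are Milovanov's for Martin-Löf random sequences [4, Theorem 7] and those of Bauwens and Kuznetsov for deterministic selected bits [5, Theorem 1.1]. Both concern particular predictors in other models, and both give exponential upper bounds. The choice between overlapping patterns is a form of the reference class problem, studied through calibration in [6, 7]. Half-exponential functions also occur in circuit complexity, as the best lower bounds given by certain methods [8]. Here the upper and lower bounds match.

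We borrow several ideas. Refuting one pattern on its intersection with another comes from [1], and our rounds adapt the independent subsequences of [2]. Our betting scheme draws on specialist experts [9], defensive forecasting [10], and the patient weightings of [3]. The construction of random-looking bits by keeping a martingale small goes back to Ville [11].

## 2 Counting Mistakes

We assume that ZFC is consistent. Let $\phi_N$ be the $N$th string over a finite alphabet in length-lexicographic order, with ill-formed strings read as a fixed tautology. Let $L$ be a machine that on input $N$ searches for a proof or refutation of $\phi_N$. Put $x_N=1$ if $\phi_N$ is provable, and $x_N=0$ otherwise. Fix a nondecreasing $T(N)\ge\max(N,2)$ computable in time $O(T(N))$. With logarithms in base 2, write

$$H(N)=2N\lceil\log T(N)\rceil,\qquad \psi(m)=\sqrt{m\log\log m}.$$

Let $U$ be a universal machine whose programs form a prefix-free, polynomial-time decidable set of nonempty binary strings. We require the usual efficiency property. For each Turing machine $Q$ there is a constant $a$ such that each string $y$ has a program $W$ satisfying the following two conditions.

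- Its length satisfies $|y|\le|W|\le|y|+a\log(|y|+2)$.
- If $Q(y,N)$ halts in $t$ steps, then $U(W,N)$ gives the same verdict within $t\,(|y|+\log(tN)+2)^a$ steps.

A self-delimiting encoding with the simulation of [12] has this property.

Let $S_W$ be the set of $N$ for which $U(W,N)$ accepts within its time limit. The limit is $T(N)$ under the *flat clock*, and $T(N)H(N)^{|W|}$ under the *graded clock*.

**Definition 2.1.** Let $S=S_Z$ be infinite, with $L$ halting on every member. Then $S$ is an *irreducible pattern* with probability $p$ and constant $c$ if, for every program $W$ and every $m\ge3$ with $|S\cap S_W|\ge m$,

$$\Big|\sum(x_N-p)\Big|<c\,|W|\,\psi(m),\tag{1}$$

where the sum is over the first $m$ members of $S\cap S_W$. The pattern has *complexity at most $k$* if we can take $|Z|\le k$ and $c\le k$.

Under the flat clock, these are the irreducible patterns of [1]. Taking $W=Z$ shows that $S$ determines $p$. There are at most $2^k$ patterns of complexity at most $k$.

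**Definition 2.2.** An index $i$ is *settled at $N$* if $i<N$ and $L$ halts on $i$ within $T(N)$ steps. A *chain* in a pattern $S$ is a sequence $n_1<\dots<n_r$ of members of $S$ such that, for each $t<r$, all members of $S$ up to and including $n_t$ are settled at $n_{t+1}$. The number of *rounds* occupied by $D\subseteq S$ is the supremum of the lengths of the chains contained in $D$.

A subsequence of a chain is a chain, so the number of rounds is subadditive under unions. If each member of $S$ is settled at the next, then $D$ occupies exactly $|D|$ rounds.

**Definition 2.3.** Let $M$ be any function from positive integers to $[0,1]$. A *$k$-mistake* on a pattern $S$ with probability $p$ is an $N\in S$ with $|M(N)-p|\ge1/k$. Among patterns of complexity at most $k$, let $\operatorname{Mis}_M(k)$ be the largest number of $k$-mistakes on one pattern. Let $\operatorname{Rnd}_M(k)$ be the largest number of rounds that the $k$-mistakes on one pattern occupy.

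Every infinite subset of a pattern contains arbitrarily long chains. Hence $M$ passes the generalized Benford test if and only if $\operatorname{Rnd}_M(k)$ is finite for all $k$.

We will need the estimate

$$b\,\psi(m)\le\max(m,\ 4b^2\log b)\qquad(b\ge2,\ m\ge3).\tag{2}$$

To check it, put $m_0=4b^2\log b$ and note that $\log m_0\le4\log b$. For $m\ge m_0$ we get $m/\log m\ge b^2$, so $b\psi(m)\le m$. For smaller $m$ we get $b\psi(m)\le b\psi(m_0)\le m_0$.

The next lemma is our reason for using the graded clock.

**Lemma 2.4.** *Suppose that sets $D_y$, indexed by nonempty strings, are uniformly decidable in time $T(N)H(N)^{O(|y|)}$. Under the graded clock, each $D_y$ equals $S_W$ for some $W$ of length $O(|y|)$.*

*Proof.* Apply the efficiency property to a machine that strips padding from its first argument and then runs the decision procedure. Pad $y$ to length $n=C|y|$. The resulting program has length between $n$ and $O(n)$. It runs in time $T(N)H(N)^{O(|y|)}(nH(N))^{O(1)}$, with constants independent of $C$. Since $H(N)\ge2$, this is at most $T(N)H(N)^n$ when $C$ is large enough. ∎

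## 3 Building Irreducible Patterns

This section applies to either clock. We first show that we may choose the truth values of some sentences after seeing their indices.

**Lemma 3.1.** *Let $\Gamma$ be an algorithm that always outputs a bit when given a number $i$ and oracle access to an increasing sequence of positive integers. There is an increasing sequence $N_1,N_2,\ldots$ such that:*

1. *We have $i=O(\log N_i)$, and the terms up to $N$ can be listed in time polynomial in $\log N$.*
2. *$L$ halts on each $N_i$, and $x_{N_i}$ is the output of $\Gamma$ on $i$ and this sequence.*

*If $\Gamma$ on input $i$ reads only the first $i$ terms, we can also arrange that each $N_i$ is settled at $N_{i+1}$.*

*Proof.* Let $\nu_e(a)$ be the index of the sentence "machine $e$ on input $a$ halts with output 1," with $a$ written in unary. For fixed $e$, this function is increasing and computable in time polynomial in $a$. It satisfies $a\le\nu_e(a)$ and $a=O(\log\nu_e(a))$. If $e$ halts on $a$, then ZFC decides the sentence correctly. By the recursion theorem, there is an $e$ that on input $i$ runs $\Gamma$ on $i$ and the sequence $N_j=\nu_e(j)$. This proves the first assertion.

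For the last assertion, put $a_1=1$, and let $a_{i+1}$ be $a_i$ plus the running time of $L$ on $\nu_e(a_i)$. Whether or not $L$ halts, the terms $a_i\le a$ can be listed in time polynomial in $a$. Use the recursion theorem to obtain an $e$ that makes this list on input $a$. If $a=a_i$, it runs $\Gamma$ on $i$ and $\nu_e(a_1),\dots,\nu_e(a_i)$. Otherwise it outputs 0.

This machine is total, so every $a_i$ is defined. The sequence $N_i=\nu_e(a_i)$ has both numbered properties, and $L$ halts on $N_i$ within $a_{i+1}\le T(N_{i+1})$ steps. ∎

Let $\#y\ge0$ be the rank of the binary string $y$ in length-lexicographic order. We divide the sequence into disjoint infinite *lines*

$$\Lambda_y=\{N_i:\ i=2^{\#y}(2n-1)\text{ for some }n\ge1\}.$$

Membership is decidable in time polynomial in $|y|+\log N$, and every member satisfies $|y|=O(\log N)$. For long enough $y$, a suitable program therefore accepts each member $N$ within $N$ steps. Hence

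$$\Lambda_y=S_Z\quad\text{for some $Z$ with }|Z|\le|y|+O(\log|y|).\tag{3}$$

Next we produce bits that satisfy (1). Fix a rational $q\in[0,1]$ and indices $n_1<n_2<\cdots$. For bits $z_1,z_2,\ldots$, define

$$\Phi_r=\sum_{W}\sum_{j\ge1}\sum_{\sigma=\pm1}\frac{2^{-|W|}}{2j(j+1)}\prod_{\substack{|W|+j<i\le r\\ n_i\in S_W}}\big(1+\sigma2^{-j}(z_i-q)\big).$$

Kraft's inequality gives $\Phi_0\le1$. Only finitely many terms change at each step. The increment $\Phi_r-\Phi_{r-1}$ is $z_r-q$ times a rational number computable from $n_1,\dots,n_r$ and the earlier bits. We can therefore always compute a bit $z_r$ with $\Phi_r\le\Phi_{r-1}$. Call the least such bit the *$q$-greedy* choice.

**Lemma 3.2.** *There is an absolute constant $c_1$ with the following property. If $\Phi_r\le\Phi_0+1$ for all $r$, then for every $W$ and $m\ge3$, the sum of $z_i-q$ over the first $m$ indices with $n_i\in S_W$ has absolute value less than $c_1\sqrt{|W|}\,\psi(m)$.*

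*Proof.* Call the sum $\Delta$, and put $w=|W|$ and $\theta=\sqrt w\,\psi(m)/m$. We must show that $|\Delta|=O(\theta m)$, so we may assume $\theta<1$. Choose $j\ge1$ with $\theta/2\le2^{-j}<\theta$. Then $j=O(\log m)$.

Let $\sigma$ be the sign of $\Delta$, and consider the term $(W,j,\sigma)$ at the $m$th selected index. It is at most 2, and its product omits at most $w+j$ selected indices. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$,

$$2^{-j}(|\Delta|-w-j)-4^{-j}m\le\ln\big(4j(j+1)2^w\big)=O(w\log\log m)=O(\theta^2m).$$

Thus $|\Delta|\le w+j+O(\theta m)$. Both $w=O(\theta^2m)$ and $j=O(\log m)$ are $O(\theta m)$. ∎

## 4 Conflicting Patterns

We begin with individual mistakes. The last part of the following proposition explains why algorithms have to be judged by rounds.

**Proposition 4.1.** *The following hold under either clock.*

1. *Every $M$ has $\operatorname{Mis}_M(k)\ge2^k/k^{O(1)}$ for large $k$.*
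2. *Some $M$ has $\operatorname{Mis}_M(k)\le2^kk^{O(1)}$ for large $k$.*
3. *If $M$ is a computable rational-valued function, then $\operatorname{Mis}_M$ has no computable upper bound.*

*Proof.* For part 1, fix $\ell$, put $n=2^\ell$, and identify $\{0,1\}^\ell$ with $\{1,\dots,n\}$. Call the lines $\Lambda_{0u}$ with $|u|=\ell$ *rows*. Say that $z\in\{0,1\}^n$ is good for a row if, along that row and with $q=1/2$, we have $\Phi_r\le\Phi_0+1$ for all $r\le n$. This condition is decidable.

For uniformly random $z$, the process $\Phi_r$ is a nonnegative martingale. By the maximal inequality, $z$ fails to be good for a given row with probability at most $\Phi_0/(\Phi_0+1)\le1/2$. So some $z$ is good for at least half of the rows.

For every $\ell$, let $\Gamma$ find the first such $z$. It assigns $z$ to the first $n$ members of every row and continues each row greedily. It assigns $z_v$ to all of $\Lambda_{1v}$. Apply Lemma 3.1.

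By Lemma 3.2, at least $n/2$ rows are irreducible with probability $1/2$ and constant $c_1$. Let *column* $v$ consist of $\Lambda_{1v}$ and the $v$th member of each row. Its truth values are constant, so it is irreducible with probability $z_v$. As in (3), all these patterns have complexity at most $\ell+O(\log\ell)$.

Wherever one of these rows meets a column, $M$ is off by at least $1/4$ for one of the two. There are at least $n^2/2$ such points and at most $2n$ patterns, so some pattern has at least $n/4$ errors of this size. Take $\ell=k-O(\log k)$.

For part 2, let $M(N)$ be the probability of a pattern of least complexity containing $N$, or 0 if there is none. Suppose two patterns of complexity at most $k$ have probabilities at least $1/k$ apart and share at least $m\ge3$ members. Applying (1) to each, with the other as the test, gives $m<2k^3\psi(m)$. By (2), $m=O(k^6\log k)$. Every $k$-mistake on a given pattern lies in one of at most $2^k$ such intersections.

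For part 3, let $F$ be computable. For each $y$, let $\Gamma$ assign to all of $\Lambda_y$ a bit that is at distance at least $1/2$ from $M$ on at least half of the first $2F(2|y|)+2$ members. By (3), $\operatorname{Mis}_M(2|y|)>F(2|y|)$ for all long $y$. ∎

The grid in part 1 repeats the same truth values in every row, and so relies on their being revealed late. The next construction reveals each truth value before the next question is asked.

**Theorem 4.2.** *Use the graded clock. Let $M$ be any function, and let $f$ be a nondecreasing function from positive integers to positive integers with $\operatorname{Rnd}_M\le f$. Then $f$ satisfies $(\star)$.*

*Proof.* Fix any distinct rationals $p,q\in[0,1]$. For $s\ge2$, put $t_s=4^s\lfloor\log s\rfloor$. Call $\Lambda_y$ a *column of type $s$* if $y$ begins with $1^s0$.

A member of such a column is *exposed* if it is among the first $t_s^2$ members of $\Lambda_y\cap S_W$ for some $W$ with $|W|\le2^s$. Each column has finitely many exposed members. Its first $t_s$ unexposed members are its *crossings*. Let $R_s$ be the set of all crossings of columns of type $s$. This set is infinite.

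Let $\Gamma$ compute a $q$-greedy sequence along each whole line and a separate $p$-greedy sequence along each $R_s$. A crossing receives its bit from the second sequence, and every other index receives its bit from the first. The bit for $N_i$ is computable from $N_1,\dots,N_i$. We apply Lemma 3.1 so that each $N_i$ is settled at $N_{i+1}$. For the sets just defined, counting rounds is then the same as counting members.

*The sets $R_s$ are irreducible.* By Lemma 3.2, they have probability $p$ and constant $c_1$. To decide whether $N\in R_s$, list the $N_i\le N$ and run the programs of length at most $2^s$ on them. This takes time $T(N)H(N)^{O(2^s)}$. By Lemma 2.4, there is an integer $C$ such that every $R_s$ has complexity at most $C2^s$. We take $C\ge2/|p-q|$.

*The columns are irreducible.* Let $\Lambda_y$ have type $s$, and let $d$ be the number of crossings among the first $m\ge3$ members of $\Lambda_y\cap S_W$. There are three cases.

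- If $|W|\le2^s$ and $d>0$, then $m>t_s^2$, since crossings are unexposed. So $d\le t_s<\sqrt m$.
- If $|W|>2^s$ and $m\le4^s$, then $d\le m\le2^s\sqrt m$.
- If $|W|>2^s$ and $m>4^s$, then $\log\log m\ge\log s$. So $d\le\sqrt{mt_s}\le2^s\psi(m)$.

In every case $d\le2|W|\psi(m)$. The truth values differ from the $q$-greedy sequence only at crossings, so (1) holds with probability $q$ and constant $c_1+2$.

*The conflict.* Let $k$ be large. By (3), there is $\ell=k-O(\log k)$ such that all columns with $|y|=\ell$ have complexity at most $k$. For $2\le s<\ell$, there are $2^{\ell-s-1}$ of these of type $s$.

At each of their crossings, $M$ is at distance at least $|p-q|/2$ from $q$ or from $p$. So each crossing is a $k$-mistake on its column or a $C2^s$-mistake on $R_s$. If $f(k)<t_s/2$, at least half of the crossings in each column are of the second kind. Therefore

$$f(k)<t_s/2\quad\Longrightarrow\quad f(C2^s)\ge2^{\ell-s-2}\,t_s\ge2^\ell.\tag{4}$$

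This shows that $f$ is unbounded, since otherwise we could fix a large $s$ and let $k$ grow.

Now put $u=\lfloor\sqrt{f(k)}\rfloor$ and choose $s$ with $C2^s\le u<C2^{s+1}$. Then $s\to\infty$ with $k$, so for large $k$,

$$f(k)<(u+1)^2\le4C^24^s<t_s/2.$$

If $s<\ell$, then (4) gives $f(u)\ge2^\ell$. If $s\ge\ell$, then $u\ge2^\ell\ge k$, so again $f(u)\ge f(k)\ge u^2\ge2^\ell$. Since $2^\ell\ge2^k/k^{O(1)}$, this proves $(\star)$. ∎

## 5 An Algorithm with Referees

We now use the graded clock. Our algorithm lets programs make claims about the probability of a sentence, and gives the last word to the simplest unrefuted claims. On its own, this rule could be misled by exponentially many claims in turn. We therefore let a claim of size $\ell$ be vetoed by a vote among programs of length up to about $\sqrt{f(\ell)}$. A larger electorate protects more patterns from false claims. It also takes a longer test to simulate, and so can veto true claims more often. Condition $(\star)$ balances the two effects.

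For $\ell\ge1$, let $\gamma_\ell=1/(3\ell)$, and let $J_\ell$ be the set of multiples of $\gamma_\ell$ in $[0,1]$. For $K\ge\ell$ and $\mu\in J_\ell$, the *referee* $V_{K,\ell,\mu}$ outputs a sign at each $N$. This sign is its guess as to whether the probability is above or below $\mu$.

Write $\gamma=\gamma_\ell$ and $\beta=1+\gamma/12$. The referee has a *bettor* $e=(X,\sigma)$ for each program $X$ with $|X|\le K$ and each sign $\sigma=\pm1$. At each index $i$, the bettor places a stake $s_e(i)\in[0,1]$, which earns

$$s_e(i)\big(\sigma(x_i-\mu)-\gamma/2\big).$$

Let $G_e(N)$ be its total earnings on the indices settled at $N$. The bettor is *present* at $N$ if $N\in S_X$ and its total stake on the indices $i<N$ not settled at $N$ is less than 1.

**Algorithm 1: $V_{K,\ell,\mu}(N)$**

1. Compute the stakes at $1,\dots,N-1$, in order.
2. For each sign $\sigma$, let $w_\sigma$ be the sum of $\beta^{\lfloor G_e(N)\rfloor}$ over the present bettors of that sign.
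3. Let $\tau=+1$ if $w_+\ge w_-$, and let $\tau=-1$ otherwise.
4. If $w_{-\tau}>0$, find the least $j\ge0$ with $\beta^{-j}w_\tau\le w_{-\tau}$. Present bettors of sign $-\tau$ stake 1, and present bettors of sign $\tau$ stake $\beta^{-j}$.
5. Set all other stakes at $N$ to 0, and return $\tau$.

Fix a nondecreasing function $f$ from positive integers to positive integers that satisfies $(\star)$ and is computable in time $2^{O(k)}$. Put

$$g(N)=\min\{k\ge1:f(k)\ge N\},\qquad h(\ell)=\min\big(\lfloor\sqrt{f(\ell)}\rfloor,\ 2^\ell\big).$$

Fix also an integer approximation $\hat\psi(m)\in[\psi(m),2\psi(m)]$, computable in time polynomial in $m\ge3$.

A *claim* of level $\ell$ is a tuple $(\ell,X,\sigma,\mu)$ with $|X|\le\ell$, $\sigma=\pm1$ and $\mu\in J_\ell$. Its *interval* is

$$\{u\in[0,1]:\ \sigma(u-\mu)\ge-\gamma_\ell\}.$$

The claim is *refuted* at $N$ if there are $W$ with $|W|\le g(N)$ and $m\ge3$ such that the first $m$ members of $S_X\cap S_W$ exist, are settled at $N$, and satisfy

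$$\sum\sigma(x_i-\mu)\le-\ell\,|W|\,\hat\psi(m).\tag{5}$$

It is *vetoed* at $N$ if $V_{K,\ell,\mu}(N)=-\sigma$ for some $K\in\{\ell,2\ell,4\ell,\ldots\}$ with $K\le2\min(h(\ell),g(N))$. It is *active* at $N$ if $\ell\le g(N)$, $N\in S_X$, and it is neither refuted nor vetoed.

**Algorithm 2: $A_f(N)$**

1. Set $P=1/2$.
2. Go through the claims active at $N$ in order of decreasing level, breaking ties in a fixed way. For each one, replace $P$ by the nearest point of its interval.
3. Return $P$.

**Proposition 5.1.** *The output and stakes of $V_{K,\ell,\mu}$ at $N$ are computable, uniformly in the parameters, in time $T(N)H(N)^{O(K)}$. The value $A_f(N)$ is computable in time $T(N)H(N)^{O(g(N))}$.*

*Proof.* The referee runs $L$ and at most $2^K$ programs on at most $N$ inputs, each for at most $T(N)H(N)^K$ steps. We have $|\lfloor G_e(N)\rfloor|\le2N$, so $j=O(N+K\ell)$ in step 4. The remaining work consists of $(2^KN)^{O(1)}$ operations on rationals with $(N+K)^{O(1)}$ bits.

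Algorithm 2 considers $2^{O(g(N))}$ claims and tests, and it consults only referees with $K\le2g(N)$. It needs the values of $f$ only up to $g(N)$. ∎

## 6 Passing the Test in Few Rounds

We need three lemmas. The first says that no bettor earns much. Let $\tilde G_e(N)$ be the total earnings of $e$ on all indices $i<N$, settled or not.

**Lemma 6.1.** *Every bettor of $V_{K,\ell,\mu}$ satisfies $\tilde G_e(N)\le(K+1)/\log\beta=O(K\ell)$ for all $N$.*

*Proof.* The sum $\Psi(N)=\sum_e\beta^{\tilde G_e(N)}$ is initially at most $2^{K+1}$. It suffices to show that it never increases. If $w_{-\tau}=0$, nothing is staked, so assume $w_{-\tau}>0$.

Let $B_\sigma$ be the sum of $s_e(N)\beta^{\tilde G_e(N)}$ over the bettors of sign $\sigma$. A unit stake gains or loses at most $7/6$. So every present bettor has $|\tilde G_e(N)-\lfloor G_e(N)\rfloor|<3$. By the choice of $j$, both $B_+$ and $B_-$ lie between $\beta^{-4}w_{-\tau}$ and $\beta^3w_{-\tau}$. Writing $\lambda=\ln\beta\le\gamma/12$, we get

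$$|B_+-B_-|\le\tanh(7\lambda/2)\,(B_++B_-)\le\tfrac72\lambda\,(B_++B_-).$$

Since $\exp(v)-1\le v+v^2$ for $|v|\le1$, and $(7/6)^2<2$,

$$\begin{aligned}\Psi(N+1)-\Psi(N)&\le\lambda\sum_{\sigma}B_\sigma\big(\sigma(x_N-\mu)-\gamma/2+2\lambda\big)\\&\le\lambda(B_++B_-)\big(\tfrac{11}2\lambda-\gamma/2\big)\le0.\qquad∎\end{aligned}$$

For the rest of this section, let $S=S_Z$ be an irreducible pattern with probability $p$ and constant at most $k$, where $|Z|\le k$ and $k\ge2$. Put $S^*=\{N\in S:g(N)\ge k\}$.

The next lemma uses the referee's own stakes as tests. It shows that a bettor on the correct side must profit unless it bets little.

**Lemma 6.2.** *Suppose $\ell\le k\le K$, $\mu\in J_\ell$ and $\sigma(p-\mu)\ge\gamma_\ell$. Then the set $\{N\in S:V_{K,\ell,\mu}(N)=-\sigma\}$ occupies $O(k^8K^2\log K)$ rounds.*

*Proof.* Consider the bettor $e=(Z,\sigma)$. For $j\ge0$, let $D_j\subseteq S$ be the set of indices at which it stakes $\beta^{-j}$. Encode $(K,\ell,\mu,Z,\sigma,j)$ as a string, with $K$ in unary. By Proposition 5.1 and Lemma 2.4, $D_j=S_{W_j}$ for a program of length $O(K+\log(j+2))$. Put

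$$b_j=4k|W_j|/\gamma=O\big(k^2K(j+1)\big).$$

By (1) and (2), the first $m\ge3$ members of $D_j$ satisfy

$$\sum\big(\sigma(x_i-\mu)-\gamma/2\big)\ \ge\ \frac{\gamma m}2-\frac\gamma4\,b_j\psi(m)\ \ge\ \frac{\gamma m}4-\gamma\,b_j^2\log b_j.$$

The final lower bound also holds for $m\le2$, since $\gamma b_j^2\ge48$. Multiplying by $\beta^{-j}$ and summing over $j$ gives, for every $N$,

$$\tilde G_e(N)\ge\frac\gamma4\sum_{i<N}s_e(i)-\gamma\sum_{j\ge0}\beta^{-j}b_j^2\log b_j.$$

Here $b_j^2\log b_j=O(k^4K^2(j+1)^3\log K)$ and $\sum_j\beta^{-j}(j+1)^3=O(\ell^4)$. By Lemma 6.1, the total that $e$ ever stakes is therefore $O(k^8K^2\log K)$.

Now let $n_1<\dots<n_r$ be a chain on which the referee outputs $-\sigma$, and put $n_0=0$. If $e$ is present at $n_t$, it stakes 1 there. Otherwise it has staked at least 1 in total on earlier members of $S$ that are not settled at $n_t$. By the definition of a chain, these members all exceed $n_{t-1}$. In either case $e$ stakes at least 1 in $(n_{t-1},n_t]$. So $r$ is at most its total stake. ∎

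Call a claim *harmful* if its level $\ell$ is at most $k$ and its interval does not contain $p$. The second condition says that $\sigma(p-\mu)<-\gamma_\ell$.

**Lemma 6.3.** *The members of $S^*$ at which a given harmful claim is active occupy $O(k^6\log k)$ rounds.*

*Proof.* Let the claim be $(\ell,X,\sigma,\mu)$. By (2), there is an $m=O(k^6\log k)$, with $m\ge3$, such that $9k^3\psi(m)\le m$. Suppose the claim is active along a chain $n_1<\dots<n_{m+1}$ contained in $S^*$.

The first $m$ members of $S\cap S_X$ are at most $n_m$, so they are settled at $n_{m+1}$. By (1) with the test $X$, they satisfy

$$\sum\sigma(x_i-\mu)\le-\frac m{3k}+k^2\psi(m)\le-2k^2\psi(m)\le-\ell\,|Z|\,\hat\psi(m).$$

Since $|Z|\le g(n_{m+1})$, the test $W=Z$ refutes the claim at $n_{m+1}$. This is a contradiction. ∎

**Theorem 6.4.** *Under the graded clock, $\operatorname{Rnd}_{A_f}(k)\le k^{O(1)}f(k)$ for all $k\ge2$. In particular, $A_f$ passes the generalized Benford test.*

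*Proof.* If $g(N)<k$, then $N\le f(k)$. So we need only consider $S^*$.

For each sign $\sigma$, the *target* of that sign is the claim $(k,Z,\sigma,\mu)$ with $\gamma_k\le\sigma(p-\mu)<2\gamma_k$, provided that $J_k$ contains such a $\mu$.

Suppose that at some $N\in S^*$ the targets are active and no harmful claim is active. Just after Algorithm 2 processes the target of sign $\sigma$, we have

$$\sigma(P-p)>-3\gamma_k=-1/k.$$

Every claim processed later has level at most $k$, so its interval contains $p$. It moves $P$ toward $p$ without passing it, which preserves the inequality. If there is no target of sign $+1$, then $p<\gamma_k$, and the inequality for that sign holds for all $P\in[0,1]$. The other sign is symmetric. Hence $N$ is not a $k$-mistake.

Every $k$-mistake in $S^*$ therefore falls under one of three cases.

*Case 1: a target is inactive.* A target has $\sigma(p-\mu)>0$, so (1) rules out (5), and it is never refuted. It must be vetoed, by a referee with $K\in\{k,2k,4k,\ldots\}$ and $K\le2h(k)$. Sum the bound of Lemma 6.2 over these $K$, using $h(k)\le2^k$. This case occupies $O(k^9h(k)^2)=O(k^9f(k))$ rounds.

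*Case 2: a harmful claim $(\ell,X,\sigma,\mu)$ with $h(\ell)\ge k$ is active.* Choose $K\in\{\ell,2\ell,4\ell,\ldots\}$ with $k\le K<2k$. This referee is consulted throughout $S^*$, so $V_{K,\ell,\mu}(N)=\sigma$. By Lemma 6.2, applied with the sign $-\sigma$, the set of such $N$ occupies $k^{O(1)}$ rounds. That set does not depend on $X$. There are only $O(k^2)$ choices of $(\ell,\sigma,\mu)$, so the whole case occupies $k^{O(1)}$ rounds.

*Case 3: a harmful claim with $h(\ell)<k$ is active.* Then either $2^\ell<k$, or $f(k)\ge f(\lfloor\sqrt{f(\ell)}\rfloor)$. Since $\ell\le k$, condition $(\star)$ gives $2^\ell\le k^{O(1)}f(k)$, with the finitely many small $\ell$ absorbed in the constant. There are $O(\ell2^\ell)$ claims of level $\ell$, so at most $k^{O(1)}f(k)$ claims fall under this case. By Lemma 6.3, each accounts for $k^{O(1)}$ rounds.

Adding the three bounds proves the theorem. ∎

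## 7 Final Remarks

To see what $(\star)$ allows, let $E(x)=2^{x/2}$. Define $\eta(x)=x+4$ on $[8,12]$, and extend it by $\eta(x)=E(\eta^{-1}(x))$ for $x\ge12$. Then $\eta$ is continuous and increasing, and $\eta\circ\eta=E$.

**Corollary 7.1.** *Under the graded clock, no function $M$ has $\operatorname{Rnd}_M(k)\le2^{(\log k)^{O(1)}}$ for all large $k$. There is an algorithm $M$, running in time $T(N)H(N)^{N^{o(1)}}$, with*

$$\operatorname{Rnd}_M(k)\le k^{O(1)}\eta(k)^2=2^{k^{o(1)}}.$$

*Proof.* Quasi-polynomial bounds are closed under composition, so they violate $(\star)$.

For the second assertion, evaluate $\eta$ numerically and take running maxima, to obtain nondecreasing integers $n_k\in[\eta(k),\eta(k)+2]$ for $k\ge8$. Put $n_k=12$ for smaller $k$, and let $f(k)=n_k^2$. Then $f(\sqrt{f(k)})\ge\eta(\eta(k))^2=2^k$ for $k\ge8$, so Theorem 6.4 applies.

The function $\eta$ commutes with $E$. It satisfies $\eta(x)\ge x+4$ on $[8,16]$, and hence on its whole domain. With exponents on $E$ denoting iteration,

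$$\eta(E^3(x))\ge E^3(x+4)=E^3(x)^{(E^2(x))^3}.$$

So $\eta$ outgrows every polynomial. It follows that $\eta(k)=E(\eta^{-1}(k))=2^{k^{o(1)}}$ and $g(N)=N^{o(1)}$. ∎

For $T(N)\ge2^N$, this running time is $T(N)^{1+o(1)}$.

A subexponential bound requires sometimes preferring the longer of two correct descriptions. In Theorem 4.2, the set $R_s$ has no program of length at most $2^s$, since such a program would expose its crossings. For large $s$, the columns with $|y|=2^{s-1}$ do have programs that short. A reasoner that sides with the shorter program at every crossing is therefore wrong on $R_s$ in $2^{\Omega(2^s)}$ rounds, which is exponential in the complexity of $R_s$.

The square root in $(\star)$ comes from the factor $|W|$ in the definition of [1], but half-exponential growth does not depend on that choice. Suppose we replace $|W|$ by $\sqrt{|W|}$ in (1), which Lemma 3.2 permits. The bound in Lemma 6.2 becomes $k^{O(1)}K\log K$. The same proofs, with $t_s=2^s\lfloor\log s\rfloor$, $u=f(k)$ and $h(\ell)=\min(f(\ell),2^\ell)$, then give the condition $f(f(k))\ge2^k/k^{O(1)}$.

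We have not determined the number of rounds under the flat clock. Dropping the vetoes and taking $f(k)=2^k$ gives the upper bound $2^kk^{O(1)}$ there, by Lemma 6.3. Both of our half-exponential bounds use Lemma 2.4.

**Question 7.2.** Under the flat clock, does some $M$ satisfy $\operatorname{Rnd}_M(k)\le2^{o(k)}$? Does the answer depend on the universal machine?
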